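# SPLITTING WITH A BOUNDED NUMBER OF STORED VECTORS FOR SPLIT TRI-EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A split tri-equilibrium problem with finitely many parameter values leads to an inclusion with $m$ maximally monotone operators, each accessible only through its resolvents. Product-space methods reach residual $O(1/n)$ in about $mn$ evaluations and store about $m$ vectors. We ask how fast a method can be when the number of stored vectors depends on neither $m$ nor $n$. We assume that a Kuhn–Tucker pair exists and that arithmetic is exact. If all but $r$ of the operators are affine or are subdifferentials, then for every $\delta>0$ it suffices to store $O_\delta(r+1)$ vectors and make $O_\delta(mn^{1+\delta})$ evaluations. No Lipschitz condition is needed, and no exponent below $1$ is possible. For arbitrary operators, $O(\sqrt m)$ vectors give the exponent $3/2$ up to logarithms, and an absolute number of vectors gives cost $O_m(n^{2-1/m})$. The outputs converge strongly. When all operators are affine, the near-optimal method can also be made to tolerate polynomially small rounding errors.

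2020 Mathematics Subject Classification. 47H05; 47J25; 49J40; 65K15; 68Q25.

Key words and phrases. split equilibrium; trifunction; resolvent splitting; product space; minimal lifting; strong convergence.

## 1. INTRODUCTION

Abed and Hashoosh [1] introduced the split tri-equilibrium problem (STEP) and emphasized that their algorithm does without a product space. This paper studies what it costs to do without one. A trifunction that really depends on its extra argument represents a whole family of monotone operators, and the fast general methods for such a family keep about one vector for each member. Four lines of research bear on whether this storage is needed.

The first line concerns split problems themselves. The algorithms of He [2], of Censor, Gibali and Reich [3], and of [1] use little storage. They require the individual problems to have a common solution.

The second line concerns lifting, that is, the number of vectors on which a splitting method acts. Ryu [4] proved that no fixed point iteration on a single vector encodes the zeros of a sum of three operators through their resolvents. Malitsky and Tam [5] proved that an iteration using each of $m$ resolvents once needs $m-1$ vectors, and that this many suffice. Linear compositions are treated in [6, 7]. These lower bounds concern the repetition of one fixed map.

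The third line concerns methods whose storage does not grow with $m$. Passty's method [8] applies to arbitrary operators, but needs vanishing steps. The best general bound known to us comes from forward steps on the Yosida regularization, and has order $mn^2$, up to a logarithm, for residual $1/n$. For convex minimization, smoothing reduces the order to $mn$ [9, 10]. Monotone terms that are not gradients can be added, at a cost proportional to their Lipschitz constant [11].

The fourth line comes from complexity theory. Bennett [12] showed how to clear a workspace by running a computation backwards. Ben-Or and Cleve [13, 14] evaluated algebraic formulas with a bounded number of registers. Catalytic algorithms [15, 16] compute in memory that is already full and restore it afterwards. The methods of [13–16] use algebraic identities that a general resolvent does not satisfy.

We bring the fourth line to bear on the second and third. We show that for Lipschitz maps an occupied register can be made almost empty by scaling, and can later be restored. We then construct recursive splitting methods in which each subproblem is described by at most three variables. The constructions use the proximal method of multipliers [17], Nesterov's averaging [9], the error criterion of Solodov and Svaiter [18], and the Chambolle–Pock iteration [19]. Recomputing large iterates from small stored data appears, for bilinear problems, in [20].

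Our contributions are listed below. All assume a Kuhn–Tucker pair, and (C1)–(C3) assume exact arithmetic, as do the lifting theorems.

- **(C1)** A recursive resolvent method of depth $j$ can be approximated arbitrarily well with storage independent of $j$, at $2^j$ times its cost (Lemma 3.1).
- **(C2)** If all but $r$ operators are affine or are subdifferentials, then $O_\delta(r+1)$ vectors give cost $O_\delta(mn^{1+\delta})$. This is optimal up to $\delta$ (Theorem 3.2 and Corollary 3.5).
- **(C3)** For arbitrary operators and each fixed $m$, an absolute number of vectors gives an exponent strictly below $2$ (Theorem 3.3).
- **(C4)** If all operators are affine, (C2) holds with only polynomial amplification of rounding errors (Theorem 3.4).

We do not prove (C2) for arbitrary operators with storage independent of $m$.

## 2. PRELIMINARIES

This section collects the known results that we use and fixes the computational model. All spaces are real Hilbert spaces. For a maximally monotone operator $B$ and $\lambda>0$, write
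$$J_{\lambda B}=(I+\lambda B)^{-1},\qquad Y_\lambda=(I-J_{\lambda B})/\lambda .$$
We call $B$ *affine* if its graph is an affine subspace. Such an operator may be unbounded or set-valued.

**Lemma 2.1** ([21]). *Let $B$ be maximally monotone.*

- *(i) $J_{\lambda B}$ and $I-J_{\lambda B}$ are nonexpansive, and $Y_\lambda$ is $\lambda$-cocoercive. Also $Y_\lambda y\in B(J_{\lambda B}y)$, and $\|Y_\lambda y\|\le\|u\|$ whenever $u\in By$.*
- *(ii) $J_{cB^{-1}}(cy)=Y_{1/c}\,y$ and $J_{\gamma Y_\lambda}=I-\gamma Y_{\lambda+\gamma}$.*
- *(iii) If $B$ is the subdifferential of a proper lower semicontinuous convex function, then $Y_\lambda$ is the gradient of a finite convex function. If $B$ is affine, so are its resolvents.*
- *(iv) The sum of $B$ and an everywhere defined Lipschitz monotone map is maximally monotone.*
- *(v) If $B$ has a zero and $z^*$ is its zero of least norm, then $\|J_{nB}0\|\le\|z^*\|$, and $J_{nB}0\to z^*$ strongly as $n\to\infty$.*

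**Lemma 2.2** ([21]). *The Fitzpatrick function of a maximally monotone operator $V$,*
$$F_V(x,v)=\sup_{v'\in Vx'}\big(\langle x,v'\rangle+\langle x',v\rangle-\langle x',v'\rangle\big),$$
*is convex. It satisfies $F_V(x,v)\ge\langle x,v\rangle$, with equality exactly when $v\in Vx$.*

**Lemma 2.3** ([22]). *Let $F$ be a bifunction on a nonempty closed convex set $\mathcal A$. Suppose that $F$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Then*
$$B_Fd=\{u:F(d,e)\ge\langle u,e-d\rangle\ \ \forall e\in\mathcal A\}\quad(d\in\mathcal A)$$
*is maximally monotone. Its zeros are the equilibria of $F$, and its resolvents are the equilibrium resolvents of $F$.*

We call such a bifunction *standard*.

**Definition 2.4.** Let $L_i:\mathcal H\to\mathcal G_i$ be bounded and linear, and let $B_i$ be maximally monotone on $\mathcal G_i$. A *program with $N$ vectors* is a finite list of instructions, fixed in advance, acting on $N$ registers that are initially zero. Each register holds one vector of $\mathcal H$ or of one $\mathcal G_i$. An instruction overwrites a register with either

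- a linear combination of registers from the same space, or
- the image of a register under some $L_i$, $L_i^*$ or $J_{\lambda B_i}$, with any $\lambda>0$.

The *cost* is the number of instructions of the second kind. Temporary vectors count towards $N$.

**Theorem 2.5** ([10, Theorem 1]). *Let $m\ge2$ and $0<\epsilon<1/12$. Consider a deterministic algorithm with access to the values, subgradients and proximal maps of $m$ convex $1$-Lipschitz functions on a Euclidean unit ball. In the worst case over dimensions and functions, it needs $\Omega(m/\epsilon)$ queries to minimize their average to within $\epsilon$.*

## 3. MAIN RESULTS

We formulate the problem, compare the bounds with earlier ones, and then construct and analyse the programs.

### 3.1. Problem Formulation

In [1] the first equilibrium condition is $\beta_1(d,e)+\beta_2(a,d,e)\ge0$ for all $a$ and $e$, and one resolvent is used for all $a$. If the bifunctions $F_a=\beta_1+\beta_2(a,\cdot,\cdot)$ are standard, such a resolvent must equal $J_{\lambda B_{F_a}}$ for every $a$. It therefore exists only when $B_{F_a}$ does not depend on $a$. For example, it does not exist for $\beta_1=0$ and $\beta_2(a,d,e)=a(e-d)$ on $\mathbb R$. We accordingly give each parameter value its own operator, and allow finitely many values.

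Let $m\ge2$, and normalize so that $\|L_i\|\le1$. The problem is
$$\text{find }x\in\mathcal H\text{ such that}\quad 0\in\frac1m\sum_{i=1}^mL_i^*B_iL_ix. \tag{3.1}$$
Give $\prod_i\mathcal G_i$ the norm $\|u\|^2=\frac1m\sum_i\|u_i\|^2$, and put $B=\prod_iB_i$ and $Lx=(L_ix)_i$. Then $\|L\|\le1$ and $L^*u=\frac1m\sum_iL_i^*u_i$. A *Kuhn–Tucker pair* is a zero of the maximally monotone operator
$$\mathbf M(x,u)=(L^*u,\ B^{-1}u-Lx).$$
**Throughout we assume that such a pair exists.** Let $(x^*,u^*)$ be the one of least norm, and let $R$ be its norm.

For $n\ge2$ put $(x^{(n)},u^{(n)})=J_{n\mathbf M}0$. Equivalently,
$$\tfrac1nx^{(n)}+L^*u^{(n)}=0,\qquad u^{(n)}=Y_{1/n}Lx^{(n)}. \tag{3.2}$$
A program has *accuracy $1/n$* if, on every instance of the class considered, its output $x_n$ satisfies
$$\|x_n-x^{(n)}\|\le R/n^2 .$$
Put $y_n=J_{B/n}Lx_n$ and $u_n=Y_{1/n}Lx_n$. Any component of these can be recovered from $x_n$ with one resolvent evaluation. Lemma 2.1 gives $\|u_n-u^{(n)}\|\le R/n$, and hence
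$$u_n\in By_n,\qquad \|u_n\|\le2R,\qquad\|y_n-Lx_n\|\le\frac{2R}n,\qquad\|L^*u_n\|\le\frac{2R}n. \tag{3.3}$$
It also gives **strong convergence**: $(x_n,u_n)\to(x^*,u^*)$. Our programs do not depend on $R$.

**Special cases.**

1. With $L_i\in\{I,A\}$ and $B_i$ as in Lemma 2.3, we obtain the split tri-equilibrium problems of Section 5.
2. With normal cones, we obtain the multiple-sets split feasibility problem.
3. With $L_i=I$, we obtain the problem of [4, 5].

### 3.2. Comparison with Existing Splitting Algorithms

Table 1 gives the exponent of $n$ in the cost, ignoring logarithms.

TABLE 1. Storage and cost for residual $O(1/n)$.

| Method | Operators | Stored vectors | Exponent |
|---|---|---|---|
| Product space, e.g. [19] applied to (3.2) | arbitrary | $O(m)$ | $1$ |
| Forward steps on (3.2) | arbitrary | $O(1)$ | $2$ |
| Smoothing [9, 10] | subdifferentials | $O(1)$ | $1$ |
| Theorem 3.2 | all but $r$ affine or subdifferentials | $O_\delta(r+1)$ | $1+\delta$ |
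| Theorem 3.3 | arbitrary | $O(\sqrt m)$ | $3/2$ |
| Theorem 3.3 | arbitrary | $O(1)$ | $2-1/m$ |

Two comments are in order. First, our programs do not repeat one fixed map, so they do not contradict [4, 5]. Second, no norm or Lipschitz constant of any $B_i$ enters the bounds. This separates Theorem 3.2 from methods that evaluate the affine terms directly, such as [11].

### 3.3. Convergence Analysis

Fix a space $\mathcal X$ that is a product of $q$ of the spaces $\mathcal H,\mathcal G_i$, and fix integers $k$ and $N_0$.

A *routine of depth $0$* is a list of instructions that reads fewer than $k$ elements of $\mathcal X$, leaves them unchanged, and computes an element of $\mathcal X$ in $N_0$ scratch registers.

A *routine of depth $j\ge1$* has $k$ variables in $\mathcal X$ and is a finite list of assignments
$$X_p\leftarrow\psi(X_{p_1},\dots,X_{p_a}).$$
Here the indices $p,p_1,\dots,p_a$ are distinct, and $\psi$ is the map computed by a routine of smaller depth. Some variables are inputs, the others are assigned before they are read, and one is the result. The cost is the sum of the costs of the assignments.

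Run in the usual way, such a routine stores about $jk$ variables. The next lemma removes the factor $j$.

**Lemma 3.1.** *Let a routine of depth $j$ and cost $\Gamma$ compute $\phi$, and let $\eta>0$. For either sign there is a program with $(k+1)q+N_0$ vectors and cost at most $2^j\Gamma$ with the following property. Started from any $X\in\mathcal X^{k+1}$, it performs the operation*
$$X_{k+1}\leftarrow X_{k+1}\pm\phi(\text{inputs}),\qquad X_1,\dots,X_k\text{ unchanged}, \tag{3.4}$$
*with an error in $\mathcal X^{k+1}$ of norm at most $\eta(\|X\|+R)$. The program does not depend on the operators.*

*Proof.* Call a map *tame* if it is $\Lambda$-Lipschitz and its value at $0$ has norm at most $\Lambda R$, for some $\Lambda$ independent of the operators. Since $L_ix^*=J_{\lambda B_i}(L_ix^*+\lambda u_i^*)$, we have
$$\|J_{\lambda B_i}0\|\le(2+\lambda\sqrt m)R. \tag{3.5}$$
So every instruction is tame, and so is every finite composition of instructions.

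We use induction on $j$. For $j=0$, compute $\phi$ in the scratch registers and add or subtract it.

Let $j\ge1$ and $0<\sigma\le1$. Let $U$ be the map obtained by replacing each assignment by
$$X_p\leftarrow\sigma X_p+\psi(X_{p_1},\dots,X_{p_a}). \tag{3.6}$$
This step is undone by subtracting $\psi(X_{p_1},\dots,X_{p_a})$ from $X_p$ and dividing by $\sigma$. Hence $U$ is invertible.

Consider the ideal operation that applies $U$, adds $\pm$ the result variable to $X_{k+1}$, and applies $U^{-1}$. It restores $X_1,\dots,X_k$ exactly, because $U$ does not involve $X_{k+1}$. By tameness, all contents during $U$ are $O(\|X\|+R)$, uniformly in $\sigma$. Induction along the list then shows that each assigned variable is within $O(\sigma)(\|X\|+R)$ of its value in the original routine. Fix $\sigma$ so that the ideal operation is within $\frac\eta2(\|X\|+R)$ of (3.4).

The ideal operation is now a fixed finite composition of tame maps. Apart from linear combinations, these are additions and subtractions of the maps $\psi$, and each assignment contributes two. Perform each by the inductive program with tolerance $\eta'$, **in the same $k+1$ variables**. This is possible because $X_p$ serves as its output and the other $k$ serve as its variables.

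For $\eta'\le1$, tameness bounds the total effect of these replacements by $\Lambda'\eta'(\|X\|+R)$. Here $\Lambda'$ depends on $\sigma$, but not on $\eta'$ or the operators. Take $\eta'\le\min\{1,\eta/(2\Lambda')\}$. The cost at most doubles at each level. $\square$

**Theorem 3.2.** *For every $\delta>0$ there are constants $N_\delta$ and $C_\delta$ with the following property. Let $\{1,\dots,m\}=I_1\cup I_2\cup I_3$ be a given partition, with $|I_3|=r$. Suppose that $B_i$ is affine for $i\in I_1$ and is a subdifferential for $i\in I_2$. Then for every $n\ge2$ there is a program of accuracy $1/n$ with at most $N_\delta(r+1)$ vectors and cost at most $C_\delta\,mn^{1+\delta}$.*

*Proof.* **Step 1 (A family of subproblems).** The multipliers for $I_3$ are stored explicitly. Let $\mathcal X=\mathcal H\times\prod_{I_3}\mathcal G_i$, and let $\tilde B,\tilde L$ be the parts of $B,L$ indexed by $I_3$. All partial products keep the weights $1/m$. On $\mathcal X$ define $V=V_0+V_1$ by
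$$V_0(x,\tilde u)=(0,\tilde B^{-1}\tilde u),\qquad V_1(x,\tilde u)=(\tilde L^*\tilde u,-\tilde Lx).$$
Then $V$ is maximally monotone and $\|V_1\|\le1$. Let $f$ be a finite convex function with the $n$-Lipschitz gradient
$$\nabla f=\frac1m\sum_{i\in I_2}L_i^*Y_{i,1/n}L_i .$$

For the rest of the proof, $x$ denotes an element of $\mathcal X$, and $L$ and $u$ refer only to the indices in $I_1$. Both $L$ and $f$ act on the $\mathcal H$-component of $x$. Put
$$W=\prod_{i\in I_1}B_i^{-1},\qquad Q_c=J_{cW},\qquad Q_c^0=Q_c-Q_c(0).$$

Given $c>0$, $\hat z=(\hat x,\hat u)$ and $y\in\mathcal X$, let $\Phi(x)=\frac nc f(y+\frac cnx)$. Its gradient is $c$-Lipschitz. The problem $P_c(\hat z,y)$ is
$$\hat x\in x+c\big(Vx+\nabla\Phi(x)+L^*u\big),\qquad \hat u\in u+c(Wu-Lx).$$
It has a unique solution $p=(x_p,u_p)$. The problem $P_n(0,0)$ is (3.2).

**Step 2 (The error of a candidate).** A *certificate* for $x$ is a tuple $(u,\xi,v,g)$ with $\xi\in Wu$ and $v,g\in\mathcal X$. Certificates occur only in the analysis. To each we attach
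$$z=(x,u),\qquad s=(v+g+L^*u,\ \xi-Lx),\qquad e=z-\hat z+cs,$$
$$\varepsilon=\big[F_V(x,v)-\langle x,v\rangle\big]+\big[\Phi(x)+\Phi^*(g)-\langle x,g\rangle\big],\qquad E=\big(\|e\|^2+2c\varepsilon\big)^{1/2}.$$
Both brackets are nonnegative. Let $\operatorname{err}(x)$ be the infimum of $E$ over all certificates. We need three facts.

(a) *$\|z-p\|\le E$.* Put $s_p=(\hat z-p)/c$. The definitions of $F_V$ and $\Phi^*$, convexity of $\Phi$ and monotonicity of $W$ give $\langle s-s_p,z-p\rangle\ge-\varepsilon$. Now expand the squared norm of $e=(z-p)+c(s-s_p)$.

(b) *$\|u-Q_c(\hat u+cLx)\|\le\|e\|$.* Indeed $u=Q_c(\hat u+cLx+e_u)$, where $e_u$ is the second component of $e$.

(c) *The function $\operatorname{err}$ is unchanged when $\hat z$ is replaced by $(\hat x-cL^*Q_c^0\hat u,\ 0)$.* Put $a=Q^0_c\hat u$. The pair $(a,(\hat u-a)/c)$ is a difference of two points in the affine graph of $W$. Subtracting it from $(u,\xi)$ is a bijection between the certificates of the two problems, and it preserves $e$ and $\varepsilon$.

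By (c), the affine operators never need a multiplier to be passed to a subproblem.

**Step 3 (The routines).** Fix an integer $K\ge2$ and put
$$\tau=\frac1K,\qquad\theta=\frac1{16K^2},\qquad T=\lceil12K\ln(4K)\rceil .$$
Let $D$ be the least integer with $nK^{-D}\le1/4$, and put $c_j=nK^{j-D}$. We construct routines $\mathcal S_j(b,y,x)$ of depth $j$ such that
$$\operatorname{err}\big(\mathcal S_j(b,y,x)\big)\le\theta\operatorname{err}(x)\quad\text{for the problem }P_{c_j}((b,0),y). \tag{3.7}$$

For $P_c((b,0),y)$ define
$$H(x)=V_1x+\nabla\Phi(x)+L^*Q_c(cLx),\qquad\Psi(x)=J_{cV_0}\big(b-cH(x)\big).$$
Both $cH$ and $\Psi$ are Lipschitz with constant $\gamma_c=c+2c^2$, and $\Psi(x_p)=x_p$. For $x^+=\Psi(x)$ take the certificate
$$u=Q_c(cLx^+),\quad\xi=Lx^+-\frac uc,\quad g=\nabla\Phi(x^+),\quad v=\frac{b-cH(x)-x^+}{c}+V_1x^+ .$$
It has $\varepsilon=0$ and $e=(cH(x^+)-cH(x),0)$. Therefore
$$\operatorname{err}(\Psi(x))\le\gamma_c(1+\gamma_c)\|x-x_p\|. \tag{3.8}$$
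Since $\gamma_{c_0}\le3/8$, fact (a) and (3.8) show that $\mathcal S_0=\Psi^T$ satisfies (3.7).

For $j\ge1$ write $C=c_j$, $c=c_{j-1}=\tau C$ and $\hat z=(b,0)$. Start from $x_0=\bar x_0=x$ and $u_0=Q_C(CLx_0)$, and write $z_t=(x_t,u_t)$. For $0\le t<T$ set
$$
\begin{aligned}
\hat z_t=(\hat x_t,\hat u_t)&=(1-\tau)z_t+\tau\hat z,&\qquad y_t&=y+\tfrac{C-c}{n}\bar x_t,\\
b_t&=\hat x_t-cL^*Q_c^0\hat u_t,& x_{t+1}&=\mathcal S_{j-1}(b_t,y_t,\bar x_t),\\
u_{t+1}&=Q_c(\hat u_t+cLx_{t+1}),& \bar x_{t+1}&=(1-\tau)\bar x_t+\tau x_{t+1}.
\end{aligned}\tag{3.9}
$$
The result is $\mathcal S_j(b,y,x)=\bar x_T$.

**Step 4 (Proof of (3.7)).** Assume (3.7) for $j-1$. Let $\Phi$ belong to the outer problem, and let $\Phi_t$ belong to the inner problem $P_c(\hat z_t,y_t)$. Then
$$\tau\Phi_t(x)=\Phi\big((1-\tau)\bar x_t+\tau x\big),\qquad\tau\Phi_t^*(g)=\Phi^*(g)-(1-\tau)\langle g,\bar x_t\rangle. \tag{3.10}$$

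Let $\rho>\operatorname{err}(x)$ and $\beta=1-\tau/4$. We construct outer certificates for $\bar x_t$, with associated quantities $\bar z_t,\bar s_t,\bar e_t,\bar\varepsilon_t,E_t$. Put $w_t=\hat z-C\bar s_t$, so that $\bar e_t=\bar z_t-w_t$, and put $d_t=\|z_t-w_t\|$. We claim that the certificates can be chosen with
$$d_t\le2\rho\beta^t,\qquad E_t\le3K\rho\beta^t. \tag{3.11}$$
For $t=0$ choose $E_0\le\rho$. Then $d_0\le2\rho$ by (b).

Suppose that (3.11) holds at $t$, and regard the certificate of $\bar x_t$ as an inner certificate. Its residual becomes $\bar e_t+(1-\tau)(w_t-z_t)$. By (3.10), its inner value of $c\varepsilon$ is at most $C\bar\varepsilon_t$. So the inner error of $\bar x_t$ is at most $E_t+d_t\le4K\rho\beta^t$.

By (c) and the induction hypothesis, $x_{t+1}$ has an inner certificate, marked by primes, with
$$E'\le8K\theta\rho\beta^t=\tfrac\tau2\rho\beta^t .$$
As the outer certificate of $\bar x_{t+1}$, take $1-\tau$ times the old certificate plus $\tau$ times this one. This is allowed because the graph of $W$ is convex.

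Put $e''=z'-w_{t+1}$. Since $w_{t+1}=(1-\tau)w_t+\tau\hat z-cs'$, we have
$$e''=e'+(1-\tau)(z_t-w_t).$$
By (b), $\|z_{t+1}-z'\|\le E'$. Hence
$$d_{t+1}\le(1-\tau)d_t+2E'\le2\rho\beta^{t+1}.$$

Next, (3.10) and convexity of $\Phi^*$ give
$$
\begin{aligned}
&(1-\tau)\big[\Phi(\bar x_t)+\Phi^*(\bar g_t)\big]+\tau\big[\Phi_t(x_{t+1})+\Phi_t^*(g')\big]-\big[\Phi(\bar x_{t+1})+\Phi^*(\bar g_{t+1})\big]\\
&\qquad\ge(1-\tau)\big[\Phi(\bar x_t)+\Phi^*(g')-\langle g',\bar x_t\rangle\big]\ge0 .
\end{aligned}
$$
Put $\Delta=z'-\bar z_t$ and $\Sigma=s'-\bar s_t$. Adding the convexity inequality for $F_V$, we obtain
$$
\begin{aligned}
\bar\varepsilon_{t+1}-(1-\tau)\bar\varepsilon_t-\tau\varepsilon'
&\le\tau(1-\tau)\langle x_{t+1}-\bar x_t,\ v'+g'-\bar v_t-\bar g_t\rangle\\
&\le\tau(1-\tau)\langle\Delta,\Sigma\rangle ,
\end{aligned}\tag{3.12}
$$
where the last step uses monotonicity of $W$.

We also have $c\Sigma=e''-\Delta-\bar e_t$ and $\bar e_{t+1}=e''-(1-\tau)\Delta$. Therefore
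$$
\begin{aligned}
\|\bar e_{t+1}\|^2+2(1-\tau)\langle\Delta,c\Sigma\rangle
&=\|e''\|^2-(1-\tau)\big[(1+\tau)\|\Delta\|^2+2\langle\Delta,\bar e_t\rangle\big]\\
&\le\|e''\|^2+(1-\tau)\|\bar e_t\|^2 .
\end{aligned}
$$
Adding $2C$ times (3.12) yields
$$E_{t+1}^2\le(1-\tau)E_t^2+\|e''\|^2+2c\varepsilon'\le(1-\tau)E_t^2+(E'+d_t)^2 .$$
The right side is at most $[9K^2(1-\tau)+9]\rho^2\beta^{2t}\le9K^2\rho^2\beta^{2t+2}$. This proves (3.11). Since $3K\beta^T\le\theta$, inequality (3.7) follows.

**Step 5 (Storage and cost).** The vectors $u_t$ in (3.9) are never stored. To compute $b_t$, take the indices $i\in I_1$ one at a time. Recompute the $i$-th components of $u_0,\dots,u_t$ from $x_0,\dots,x_t$, add the contribution to $b_t$, and discard them. This is a routine of depth $0$ with cost $O(mT)$ and $O(r+1)$ scratch registers. The same is true of $\mathcal S_0$.

The vectors $\bar x_t$ and $y_t$ are linear combinations of $y,x_0,\dots,x_t$. Hence $\mathcal S_j$ needs only $k=T+6$ variables: $b,y,x_0,\dots,x_T$, and three for $b_t,y_t,\bar x_t$. Its cost is $O(mT^{j+1})$.

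For $P_n(0,0)$, inequality (3.8) gives $\operatorname{err}(\Psi(0))\le12n^4R$. Apply $\mathcal S_D(0,0,\cdot)$ to $\Psi(0)$ a further $O(\log n)$ times. By (3.7) and (a), the $\mathcal H$-component of the result is within $R/(2n^2)$ of $x^{(n)}$.

This is a routine of depth $D+1$. Apply Lemma 3.1 to it with $X=0$ and $\eta=1/(2n^2)$. We obtain a program of accuracy $1/n$ with $O(T(r+1))$ vectors and cost $O(mT(2T)^D\log n)$. Finally choose $K$ so large that $4T\le K^{1+\delta/2}$. Since $K^D<4Kn$, the cost is $O_\delta(mn^{1+\delta})$. $\square$

Fact (c) is unavailable for arbitrary operators. For them we recurse over groups of operators instead.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $2\le m\le k^h$ and $n\ge2$. For arbitrary maximally monotone $B_i$ there is a program of accuracy $1/n$ with at most $2k+C$ vectors and cost at most*
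$$m\,n^{2-2^{1-h}}\big(Ch\log(mn)\big)^h .$$
*In particular, $O(\sqrt m)$ vectors give cost $O(mn^{3/2}\log^2(mn))$, and $C+4$ vectors give cost $O_m(n^{2-1/m})$.*

*Proof.* **Step 1 (One level).** Let $\lambda=1/n$ and $\gamma\in[\lambda,n]$, and put $\gamma'=\sqrt{\lambda\gamma}$ and $\tau=\sqrt{\lambda/\gamma}$. Let $H$ be $\lambda$-cocoercive on a Hilbert space, and let $\Lambda$ be a linear map into that space with $\|\Lambda\|\le1$. The operator
$$\mathbf N(x,w)=\big(\tau(x-b)+\Lambda^*w,\ (\gamma'H)^{-1}w-\Lambda x\big)$$
is $\tau$-strongly monotone. Its zero $p$ has components $x_p=J_{\gamma\Lambda^*H\Lambda}b$ and $w_p=\gamma'H\Lambda x_p$. Consider the Chambolle–Pock step
$$x^+=\frac{2x+\tau b-\Lambda^*w}{2+\tau},\qquad w^+=(I-J_{\gamma'H})\big(w+\Lambda(2x^+-x)\big). \tag{3.13}$$
For $z=(x,w)$ it says that $P(z-z^+)\in\mathbf Nz^+$, where
$$P=\begin{pmatrix}2I&-\Lambda^*\\-\Lambda&I\end{pmatrix},\qquad \tfrac13I\le P\le3I .$$
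Strong monotonicity gives $\langle P(z-z^+),z^+-p\rangle\ge\frac\tau3\|z^+-p\|_P^2$. Hence
$$\|z^+-p\|_P\le(1+\tau/3)^{-1}\|z-p\|_P\le(1-\tau/4)\|z-p\|_P. \tag{3.14}$$

**Step 2 (The tree).** For a nonempty set $G$ of indices, the operator
$$B_G=\frac1{|G|}\sum_{i\in G}L_i^*Y_{i,\lambda}L_i$$
is $\lambda$-cocoercive. For the full index set, $x^{(n)}=J_{nB_G}0$. Arrange the indices as the leaves of a tree of height $h$ in which each node has at most $k$ children. At each internal node $G$, approximate $J_{\gamma B_G}b$ by iterating (3.13) from $z=0$, with the following data.

- At a node just above the leaves, take $\Lambda=(L_i)_{i\in G}$ and $H=\prod_{i\in G}Y_{i,\lambda}$, with weights $1/|G|$. Lemma 2.1(ii) gives $J_{\gamma'H}$ exactly.
- At a higher node, take $H=\prod B_{G'}$ over the children $G'$, with weights $|G'|/|G|$, and let $\Lambda$ be the diagonal embedding. Compute each $J_{\gamma'B_{G'}}$ recursively.

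**Step 3 (Errors, cost and storage).** Let $\varrho=\max_i\|Y_{i,\lambda}0\|$. By (3.5), $\varrho\le(2n+\sqrt m)R$. Say that a node has *tolerance* $\eta$ if its error is at most $\eta(\|b\|+\varrho)$ for all $b$.

We have $\|x_p\|\le\|b\|+n\varrho$ and $\|w_p\|\le\varrho+n\|x_p\|$. If the children have tolerance $\eta'$, then (3.14) becomes
$$\|z^+-p\|_P\le(1-\tau/4+C_1\eta')\|z-p\|_P+C_1\eta'n^2(\|b\|+\varrho),$$
with $C_1$ absolute. Since $\tau\ge1/n$, a tolerance $\eta<1$ is reached with $\eta'=\eta/(C_2n^3)$ and $O(\tau^{-1}\log(n/\eta))$ iterations.

At the root choose $\eta=1/(2n^2(2n+\sqrt m))$. At distance $\ell$ from the root we have $\tau^{-1}=n^{2^{-\ell}}$, and the logarithm is $O(h\log(mn))$. The product of the iteration counts over $\ell=0,\dots,h-1$ is thus at most $n^{2-2^{1-h}}(O(h\log(mn)))^h$.

The lowest internal nodes are routines of depth $0$ with $k+O(1)$ scratch registers. Every higher node has $k+O(1)$ variables in $\mathcal H$. Lemma 3.1, with tolerance $1/(2n^2)$, gives the stated bounds.

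For the two special cases take $h=2$, or take $k=2$ and $h=\lceil\log_2m\rceil$. In the latter case $2^{1-h}>1/m$, which absorbs the logarithms. $\square$

Without Lemma 3.1, the same construction uses $O(hk)$ vectors and no small scaling factors. For affine problems those factors can be avoided at no increase in the order of storage.

**Theorem 3.4.** *Suppose that every $B_i$ is affine. Then the program in Theorem 3.2, with $r=0$, can be chosen to have the following further property, for some constant $a=a(\delta)$. If every instruction commits an error of norm at most $\eta$, then all stored vectors have norm at most $(mn)^a(R+\eta)$, and*
$$\|x_n-x^{(n)}\|\le\frac R{2n^2}+(mn)^a\eta .$$

*Proof.* **Step 1 (Reduction to linear maps).** We use the notation of the proof of Theorem 3.2, with $V=0$ and $f=0$. The argument $y$ disappears. Equation (3.2) becomes
$$x+nL^*Q_n^0(nLx)=b,\qquad b=-nL^*Q_n(0),\qquad\|b\|\le(1+n^2)R .$$
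Replace $W$ by the operator whose graph is the linear subspace parallel to the graph of $W$. Its resolvents are the maps $Q_c^0$. All the routines $\mathcal S_j(b,x)$ are now linear.

**Step 2 (Exact cancellation).** Give each of $b_t,\bar x_t,x_{t+1}$ in (3.9) its own variable. Each is then assigned once, and the inputs $b,x_0$ are read only by routines of depth $0$. Reserve $T+1$ registers for variables of type $b$, and $2T+3$ for variables of type $x$, including the output.

We show by induction on $j$ that (3.4) can be performed exactly, whatever these registers contain. Let $U$ perform the assignments as additions to the present contents. Let $U_0$ do the same with $0$ in place of the inputs $b,x_0$. Run $U$, add the result variable to the output, and run $U^{-1}$. Then run $U_0$, subtract the result variable from the output, and run $U_0^{-1}$.

By linearity, the contributions of the old contents cancel. The output gains exactly $\mathcal S_j(b,x_0)$, and all other reserved registers are restored. Subtraction is symmetric. Inner calls reuse the same registers, with the same types.

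The cost is $O(mT(4T)^D)$. Repeat this program $O(\log n)$ times, starting from $x=0$ and clearing all registers except those for $b$ and $x$ between repetitions. This gives error at most $R/(2n^2)$ within the bounds of Theorem 3.2.

**Step 3 (Rounding errors).** Write $\operatorname{err}_c(b,x)$ for the error of $x$ in the problem with parameter $c$ and datum $b$. It is now a seminorm of the pair:
$$\operatorname{err}_c(b,x)=\inf_{\xi\in Wu}\big\|(x-b+cL^*u,\ u+c\xi-cLx)\big\|.$$
Measure registers of type $x$ by $[x]_c=\operatorname{err}_c(0,x)$, and registers of type $b$ by $[b]^*_c=\operatorname{err}_c(b,0)$. Then
$$\|x\|\le[x]_c\le(1+c^2)\|x\|,\qquad\frac{\|b\|}{1+c}\le[b]_c^*\le\|b\|. \tag{3.15}$$
The upper bounds come from the choices $u=Q^0_c(cLx)$ and $u=0$. The lower bounds come from fact (a) and from $\|u\|\le\|u+c\xi\|$.

Whenever $\langle p,p'\rangle\ge0$, we have $\|p+p'\|\le\|p+Kp'\|\le K\|p+p'\|$. Hence each of the two norms changes by a factor of at most $K$ between consecutive levels. For $[\,\cdot\,]^*_c$, first substitute $(u/c,\xi/c)$ for $(u,\xi)$.

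In these norms, every addition made at level $j$ is a linear map bounded in terms of $K$ alone. Indeed, with $c=c_{j-1}$, inequality (3.7) and facts (a)–(c) give
$$[\mathcal S_{j-1}(b,x)]_c\le2[b]^*_c+[x]_c,\qquad\|Q^0_c(cLx)\|\le2[x]_c,\qquad[\hat x-cL^*Q^0_c\hat u]_c^*\le\|\hat z\| .$$
There are $O(T)$ additions at each level. So both the size of the contents and the accumulated error grow by at most a factor $C(K)$ per level, and $C(K)^D$ is bounded by a fixed power of $n$.

A routine of depth $0$ consists of $O(T)$ successive stages, each with norm bounded by a fixed power of $mn$. Its constant terms are bounded by (3.5). Its errors and contents therefore obey polynomial bounds too. Finally, the outer repetitions are contractions in $[\,\cdot\,]_n$, by (3.7). Converting back with (3.15) proves the theorem. $\square$

**Corollary 3.5.** *For large $n$, every program of accuracy $1/n$ has cost $\Omega(mn)$, even if storage is unlimited and all the operators are subdifferentials. Thus Theorem 3.2 is optimal up to $\delta$.*

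*Proof.* Take $L_i=I$ and $B_i=\partial(f_i+\iota_X)$, where $X$ is the unit ball and the $f_i$ are as in Theorem 2.5. Let $\bar f$ be their average. At a minimizer $x^\circ$ there are subgradients $g_i$ of norm at most $1$ whose average $\bar g$ satisfies $-\bar g\in N_X(x^\circ)$. The multipliers $g_i-\bar g$ show that $R\le\sqrt2$. By (3.3),
$$\bar f(P_Xx_n)-\bar f(x^\circ)\le\|y_n-Lx_n\|+\langle u_n,y_n-Lx^\circ\rangle=O(1/n).$$
Now apply Theorem 2.5. $\square$

## 4. NUMERICAL ILLUSTRATION

The following example traces Lemma 3.1 in exact arithmetic.

**Example 4.1.** On $\mathbb R$, consider the routine $X_2\leftarrow X_1/2$, $X_3\leftarrow\max(X_2,0)$. Both maps are resolvents, and the input $X_1=2$ has result $1$. Suppose that $X_2,X_3,X_4$ hold data that another routine still needs, and take $\sigma=0.01$.

TABLE 2. Computing in occupied registers.

| Operation | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
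|---|---|---|---|---|
| start | 2 | 5 | −7 | 10 |
| $X_2\leftarrow\sigma X_2+X_1/2$ | 2 | 1.05 | −7 | 10 |
| $X_3\leftarrow\sigma X_3+\max(X_2,0)$ | 2 | 1.05 | 0.98 | 10 |
| $X_4\leftarrow X_4+X_3$ | 2 | 1.05 | 0.98 | 10.98 |
| $X_3\leftarrow(X_3-\max(X_2,0))/\sigma$ | 2 | 1.05 | −7 | 10.98 |
| $X_2\leftarrow(X_2-X_1/2)/\sigma$ | 2 | 5 | −7 | 10.98 |

The result has been added to $X_4$ with error $2\sigma$, and the other data are intact.

**Remark on precision.** Lemma 3.1 keeps old data in low-order digits, and nested calls need rapidly decreasing values of $\sigma$. It saves vectors, but we do not claim that it saves bits. Theorem 3.4 does not have this limitation. The constants $N_\delta$ are large, so Theorems 3.2 and 3.4 are complexity results and not practical proposals.

## 5. APPLICATIONS

We now return to equilibrium problems. The parameters $a$ and $a'$ of the two trifunctions range over finite sets, and $\|A\|\le1$ after rescaling.

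### 5.1. Application to the Split Tri-Equilibrium Problem

Suppose that all the bifunctions $\beta_1+\beta_2(a,\cdot,\cdot)$ and $\theta_1+\theta_2(a',\cdot,\cdot)$ are standard, and that their resolvents are available for every positive parameter. List them as $F_1,\dots,F_m$, with $L_i=I$ or $L_i=A$ as appropriate. Put $S_i=J_{B_{F_i}}$. The solution set of STEP is
$$\mathcal M=\{d:\ S_iL_id=L_id\ \text{ for all }i\}.$$

**Corollary 5.1.** *Let $\mathcal M\ne\emptyset$ and $d^*=P_{\mathcal M}0$. With the storage and cost of Theorem 3.3 one can compute points $x_n$ that converge strongly to $d^*$ and satisfy*
$$\Big(\frac1m\sum_i\|L_ix_n-S_iL_ix_n\|^2\Big)^{1/2}\le\frac{4\|d^*\|}n .$$
*If all but $r$ of the $B_{F_i}$ are affine or are subdifferentials, the bounds of Theorem 3.2 apply instead.*

*Proof.* Run the program of accuracy $1/n$ with $B_i=nB_{F_i}$. Since $(d^*,0)$ is a Kuhn–Tucker pair, $R\le\|d^*\|$. By Lemma 2.1(i) and (3.3), the residual is at most $\|Lx_n-y_n\|+\|u_n\|/n\le4\|d^*\|/n$.

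By demiclosedness of $I-S_i$, every weak cluster point of $(x_n)$ lies in $\mathcal M$. Since $\|x_n\|\le(1+n^{-2})\|d^*\|$, the only such point is $d^*$, and the convergence is strong. $\square$

### 5.2. Application to Problems without a Common Solution

Averaging the inequalities of STEP gives the following problem. Find $d\in\mathcal A_1\cap A^{-1}\mathcal A_2$ such that, for every $e$ in that set,
$$\beta_1(d,e)+\theta_1(Ad,Ae)+\operatorname*{avg}_a\beta_2(a,d,e)+\operatorname*{avg}_{a'}\theta_2(a',Ad,Ae)\ge0. \tag{5.1}$$
Every solution of STEP solves (5.1), and (5.1) may be solvable when STEP is not.

**Corollary 5.2.** *Let $\beta_1,\theta_1$ be standard bifunctions on $\mathcal A_1,\mathcal A_2$. Let*
$$\beta_2(a,d,e)=\langle M_ad+b_a,\ e-d\rangle+\varphi_a(e)-\varphi_a(d),$$
*where $M_a$ is bounded, linear and monotone, and $\varphi_a$ is convex and continuous. Let $\theta_2$ have the same form. Suppose that the inclusion (3.1) formed from these separate terms has a Kuhn–Tucker pair. Then $O_\delta(1)$ vectors and cost $O_\delta(mn^{1+\delta})$ give points that satisfy (3.3) and converge strongly to a solution of (5.1). The storage and cost do not depend on the norms $\|M_a\|$.*

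*Proof.* Absorb the averaging weights into the operators, and apply Theorem 3.2 with $r=2$. By the definition of $B_F$ and the subgradient inequality, the first component of a Kuhn–Tucker pair solves (5.1). $\square$

### 5.3. Application to a Linear Split Equilibrium System

Let $M_1,\dots,M_m$ be $d\times d$ matrices with positive semidefinite symmetric parts, and suppose that $\frac1m\sum_iM_ix=b$ is solvable. Apply Theorem 3.4 with $B_ix=M_ix-b$. It gives accuracy $1/n$ after $O_\delta(mn^{1+\delta})$ solves with the individual matrices $I+\lambda M_i$. In units of $R$, each stored coordinate needs $O_\delta(\log(dmn))$ bits. The registers therefore occupy $O_\delta(d\log(dmn))$ bits in total.

## 6. CONCLUSION

In exact arithmetic, the product space can be replaced by a bounded number of vectors with an arbitrarily small loss in the exponent, provided that all but boundedly many operators are affine or are subdifferentials. In the affine case this remains true under polynomially small rounding errors. For arbitrary operators, bounded storage improves on the quadratic cost for each fixed $m$, and $O(\sqrt m)$ vectors give the exponent $3/2$.

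Two questions remain open. The first is whether bounded storage allows, for arbitrary operators, an exponent that stays away from $2$ as $m$ grows. The second is whether Theorem 3.2 can be made stable under rounding when nonlinear operators are present.
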